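# THE COST OF CONFORMAL RECALIBRATION IS A MINIMUM SPANNING TREE

Claude

*Autonomous unpublished manuscript*

## Abstract

Every updated model needs its own conformal threshold, and refresh rules that compare each update with one cached reference lose their advantage as the models drift. We determine the cost of recalibrating a whole family of $T$ updates. Define the distance between two models as the probability that exactly one of their ideal prediction sets misses the label, and let $W$ be the weight of a minimum spanning tree in this metric. A distribution-free procedure, told nothing about the metric, puts every model's coverage in $[1-\alpha,1-\alpha+\varepsilon]$ with probability $1-\delta$ using $O((W/\varepsilon^2+T/\varepsilon)\log(T/\delta))$ model evaluations. For fixed $\alpha$ and $\delta\le 1/T$, this is optimal up to a constant for every metric. The same law governs the estimation of accuracies. For a checkpoint stream with step distance $\eta$, the optimal cost per checkpoint is of order $\eta\varepsilon^{-2}\log(1/\delta)$ times $1$, $\log(1/\eta)$, or $\log^2(1/\eta)$, according to whether calibration is done in batch, online, or online without access to old checkpoints. Multilevel Monte Carlo and its optimized descendants pay the squared logarithm even in batch. The tool that removes it is an unbiased estimator of a binary string whose number of reads depends only on how often the string changes value.

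## 1 Introduction

A split-conformal threshold belongs to one predictor (Vovk et al., 2022). In practice there are many predictors: checkpoints from several training runs, quantized copies, and pruned variants. Placing the coverage of any one of them within $\varepsilon$ of its target takes order $\varepsilon^{-2}$ forward passes from scratch. The models are related, so much of this work should be redundant.

Statistical rank transport (Anonymous, 2026) exploits the redundancy between one update and a reference model. It caches the reference scores, checks on a small sample how far the update moves them, and rescores a block near the threshold. That paper handles a stream of 64 checkpoints by repeating the refresh against the same cache. It proves no lower bound, and it does not use the similarity of the updates to each other. This leaves the underlying question open: how many forward passes does a family of models need?

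We show that the answer is the weight $W$ of a minimum spanning tree in the disagreement metric of the family. Up to constants, the family costs $W$ full recalibrations, plus a check of order $1/\varepsilon$ on each model. Comparing every model with the reference corresponds to a star, which can be far heavier. If consecutive checkpoints disagree on a fraction $\eta$ of examples, then $W\le T\eta$, while the star can have weight of order $T$.

The obvious use of a tree does not attain this cost. If one estimates a difference along each edge, errors accumulate along paths. Multilevel sampling reduces the loss to a squared logarithm. We prove that no method can do better if it decides which models to run on an example before seeing their outputs. Our procedure instead searches within each example for the places where its coverage status changes, and it does so without introducing bias.

There are three results. First, one procedure attains the spanning-tree cost on every family, using a calibration set of the same order as full recalibration (Theorem 3). Second, for every metric there is a family on which every valid procedure pays that cost (Theorem 4). Third, on a stream, answering online costs exactly one logarithmic factor and discarding old checkpoints costs exactly one more (Theorem 5).

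## 2 Related work and problem setup

The closest work is Anonymous (2026), from which we take the cached reference, the count of updated-model forwards, and the training-conditional objective of Vovk (2012). Shihab et al. (2026) rescore an entire buffer after each fine-tuning step. Yu et al. (2026) study the verification queries needed for a single conformal threshold. Prediction-powered and active inference use a cheap proxy to save expensive observations (Angelopoulos et al., 2023; Zrnic & Candès, 2024), and recent extensions allocate a budget across subsets of predictors (Cowen-Breen et al., 2026; Brawand et al., 2026). In our problem every model is both a target and a possible proxy for the others.

Multilevel Monte Carlo is the standard way to share samples across related expectations (Heinrich, 2001; Giles, 2008). Multilevel best linear unbiased estimators optimize over all groups of models that might be run on a common example (Schaden & Ullmann, 2020; Croci et al., 2023). These methods fix the group before evaluating it, so Theorem 5 separates them from our procedure. Heinrich (2023) showed that adaptivity helps in computing vector-valued means over $L_p$ balls. His classes constrain the sizes of the entries rather than the distances between models.

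Model similarity is also known to reduce the test-set size needed for many models, when all are evaluated on all examples (Mania et al., 2019). Spanning trees in Hamming distance accelerate multiplication by a fully known Boolean matrix (Björklund & Lingas, 2001). Here the entries are the expensive resource, and the positions at which two models differ are unknown.

Let $Z$ be a labeled example. Let $S_0$ be the reference nonconformity score and $S_1,\dots,S_T$ the updated scores, all fixed independently of the calibration data. An *instance* is the joint law of $(S_0(Z),\dots,S_T(Z))$. We assume that each marginal CDF $F_t$ is continuous, as it is after the usual random tie-breaking. Throughout,
$$0<\alpha\le \tfrac12,\qquad 0<\varepsilon\le \tfrac{\alpha}{16},\qquad 0<\delta\le\tfrac14,\qquad \Lambda_\beta=\log(8T/\beta).$$

Choose $q_t^*$ with $F_t(q_t^*)=1-\alpha$ and let $E_t=\{S_t(Z)>q_t^*\}$. The *churn* between two models is
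$$d(s,t)=\mathbb P(E_s\triangle E_t).\tag{1}$$
It is unchanged by separate strictly increasing transformations of the scores. For a pseudometric $D$ on $\{0,\dots,T\}$, let $W(D)$ be the weight of its minimum spanning tree, and write $W=W(d)$.

A procedure has iid examples $Z_1,Z_2,\dots$, which it accesses through their scores. Reference scores are cached and free. Each request for $S_t(Z_i)$ with $t\ge1$ is one *forward*. Requests may be adaptive and randomized. The procedure returns thresholds $\widehat q_1,\dots,\widehat q_T\in[-\infty,\infty]$, and $F_t(\widehat q_t)$ is the resulting training-conditional coverage.

The procedure is *valid* if $\mathbb P\{F_t(\widehat q_t)<1-\alpha\}\le\delta$ for every instance and every $t$. Its *cost* on an instance is the least $Q$ such that, with probability at least $1-\delta$, it uses at most $Q$ forwards and
$$1-\alpha\le F_t(\widehat q_t)\le 1-\alpha+\varepsilon\qquad\text{for all }t\ge 1.\tag{2}$$
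Constants in upper bounds are universal, and $C$ denotes a sufficiently large one.

## 3 Recalibration along a spanning tree

### 3.1 Unbiased reading of a binary string

List the models in the order of a tour around a spanning tree. The coverage indicators of one example then form a binary string that changes value at most $2W$ times on average. We want an unbiased estimate of the entire string from about that many reads.

For $x\in\{0,1\}^n$, let $k=\#\{i<n:x_i\ne x_{i+1}\}$ be its number of *switches*. Define $\mathrm{Read}(x)$ as follows, with all random positions uniform and independent.

1. Read two random positions, and let $a$ be the first value. If the second value is also $a$, return $a\mathbf 1$.
2. Read further random positions until a value other than $a$ appears, making at most $G_0=\lfloor n/4\rfloor$ attempts.
3. If attempt number $G$ succeeds, cut $x$ into $4G$ consecutive pieces whose lengths differ by at most one. Apply $\mathrm{Read}$ independently to each piece, concatenate the outputs into $y$, and set $w=G$.
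4. If no attempt succeeds, read all of $x$. Set $y=x$ and $w=G_0+1/\rho$, where $\rho$ is the fraction of entries different from $a$.
5. Return $a\mathbf 1+w(y-a\mathbf 1)$.

**Proposition 1** (Unbiased reading)**.** *For every $x\in\{0,1\}^n$ with $k$ switches, $\widehat x=\mathrm{Read}(x)$ satisfies*
$$\mathbb E\widehat x=x,\qquad \mathbb E\|\widehat x-x\|_2^2\le4nk,\qquad \|\widehat x\|_\infty\le2n,$$
*and the expected number of reads is at most $2+18k$.*

The waiting time $G$ has two jobs. It is an unbiased estimate of the reciprocal of the probability of passing Step 1. It also sets a resolution fine enough to offset the variance caused by that weight. Inverse sampling goes back to Haldane (1945), and reweighting a randomly continued computation is familiar from McLeish (2011) and Rhee & Glynn (2015). The coupling of the weight to the resolution is what prevents a loss at each level of recursion.

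Applying $\mathrm{Read}$ to about $k$ equal blocks gives constant average variance from $O(k)$ reads, whatever the length of the string.

### 3.2 From average variance to simultaneous accuracy

Two obstacles remain. The tree is unknown, and a small average variance may hide a few models with large variance. A pilot sample of order $1/r$, up to a logarithm, finds a tree good enough for accuracy $r$. For the second obstacle, we repeat each model in the string in proportion to a weight, which rises when that model's past estimates were large. This is a multiplicative-weights update (Freund & Schapire, 1997). Repetition gives the model more attention and creates no switches.

**Proposition 2** (Simultaneous means)**.** *Let $f_0,\dots,f_T$ be $[0,1]$-valued functions of an example, with $f_0$ free to evaluate. Let $d_f(s,t)=\mathbb E|f_s(Z)-f_t(Z)|$ and $r,\beta\in(0,1)$. There is a procedure that does not know $d_f$, uses $O(\Lambda_\beta/r^2)$ examples, and with probability at least $1-\beta$ estimates every $\mathbb Ef_t(Z)$ within $r$ using*
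$$O\!\left(\Big(\frac{W(d_f)}{r^2}+\frac Tr\Big)\Lambda_\beta\right)$$
*forwards.*

The proposition applies directly to accuracies, bounded risks, and normalized set sizes.

### 3.3 Threshold refinement

The ideal thresholds in Equation (1) are unknown, and inaccurate thresholds create extra churn. We therefore halve the error in stages. Let $\tau=1-\alpha+\varepsilon/2$ and $r_j=2^{j-1}\varepsilon$, and let $j^*$ be the least index with $r_{j^*}\ge1$. Start from arbitrary thresholds $q_0,\dots,q_T$. For $j=j^*,\dots,1$, set $\beta_j=2^{-j-1}\delta$ and perform two steps, each on unused examples.

1. Apply Proposition 2 to the indicators $\mathbf 1\{S_t\le q_t\}$ with accuracy $r_j/4$ and failure probability $\beta_j$. Call the estimates $\widehat p_t$.
2. Score $\lceil C\Lambda_{\beta_j}/r_j\rceil$ examples with every model, obtaining empirical CDFs $\widehat F_t$. Replace $q_t$ by
$$\inf\{u\in\mathbb R:\ \widehat p_t+\widehat F_t(u)-\widehat F_t(q_t)\ge\tau\}.\tag{3}$$

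**Theorem 3** (Spanning-tree recalibration)**.** *This procedure is valid and uses $O(\varepsilon^{-2}\log(T/\delta))$ examples. On every instance its cost is*
$$O\!\left(\Big(\frac{W}{\varepsilon^2}+\frac T\varepsilon\Big)\log\frac T\delta\right).\tag{4}$$

Similarity affects only the cost. For unrelated models the guarantee still holds, and Equation (4) has the order of full recalibration at fixed $\alpha$. Appendix A proves the three statements of this section.

## 4 A matching lower bound for every metric

One might expect some geometries to allow more sharing than a tree provides. None does.

**Theorem 4** (Spanning-tree lower bound)**.** *Let $D\le1$ be any pseudometric on $\{0,\dots,T\}$. There is an instance with $d\le D$ on which every valid procedure has cost at least*
$$\max\left\{\frac{\alpha\,W(D)}{384\,\varepsilon^2},\ \frac{T}{15\,\varepsilon}\right\}\log\frac1\delta.\tag{5}$$
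*If $D$ is the churn metric of some instance, the same bound holds on an instance with $D/4\le d\le2D$.*

The bound applies even to a procedure designed for the hard instance, provided it remains valid elsewhere. For fixed $\alpha$ and $\delta\le1/T$, Theorems 3 and 4 show that the optimal worst-case cost over instances with $d\le D$ is
$$\Theta\!\left(\Big(\frac{W(D)}{\varepsilon^2}+\frac T\varepsilon\Big)\log\frac1\delta\right).$$
One procedure attains this rate for all $D$ at once.

The hard instance attaches a rare random change to each single-linkage cluster of $D$. The proof in Appendix B averages over models according to the procedure's own allocation of forwards. That choice adds up the contributions of all scales without a logarithmic loss.

## 5 Checkpoint streams

Suppose now that the models arrive in order. We distinguish three kinds of access.

- A *batch* procedure is unrestricted.
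- An *online* procedure must release $\widehat q_t$ before evaluating any later checkpoint.
- A *discarding* procedure is online and cannot evaluate checkpoint $t$ after releasing $\widehat q_t$. It may keep all scores already computed.

Call a procedure *ordered* if, on each example, it evaluates models in increasing order of index. Every discarding procedure is ordered. So, without loss of generality, is any procedure that chooses the set of models for an example before running an updated model on it. That choice may depend on the reference score and on data from other examples, and the final estimator may be nonlinear.

**Theorem 5** (Three costs for a stream)**.** *Fix $\alpha$. Let $\eta\le1/3$, $T\ge2/\eta$, $\varepsilon\le\alpha\eta/16$, and $\delta\le1/T$. Among valid procedures, the optimal worst-case cost over instances with $\max_t d(t-1,t)\le\eta$ is*
$$\Theta\!\left(\frac{T\eta}{\varepsilon^2}\,\log^p\!\Big(\frac1\eta\Big)\log\frac1\delta\right),\qquad
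p=\begin{cases}0&\text{for batch procedures,}\\1&\text{for online procedures,}\\2&\text{for discarding procedures.}\end{cases}\tag{6}$$
*The lower bound with $p=2$ holds for all valid ordered procedures, including batch ones.*

The discarding upper bound uses the familiar dyadic scheme of multilevel sampling, continual counting, and difference estimators (Heinrich, 2001; Dwork et al., 2010; Woodruff & Zhou, 2021). The online procedure saves a logarithm by doing multilevel work only on examples whose status has visibly changed. Appendix C gives both constructions and both lower bounds.

All our lower bounds reduce to testing whether a binary variable has mean $\alpha$ or at least $\alpha+2\varepsilon$. They therefore also hold for estimating the means of binary losses within $\varepsilon/2$.

## 6 Discussion, limitations, and conclusion

The cost of recalibration is governed by the total disagreement needed to connect a family of models. Adding a model at distance $O(\varepsilon)$ from an existing one adds only order $1/\varepsilon$ forwards, up to the confidence factor, even when both are far from the reference. Reaching this cost requires adapting to the scores observed on each example. On a stream, retaining old checkpoints and delaying answers each save one logarithmic factor.

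The results concern orders of growth. The constants are large, and we report no experiments. The updates must be fixed independently of the calibration data, and the data distribution must not change. The lower bounds assume access through scores only. They are sharp for every metric, but a particular joint law may have further structure that makes it cheaper. For constant $\delta$, a factor $\log T$ separates Equations (4) and (5). Finally, the online procedures take $\eta$ as an input, although their validity does not depend on its being correct.

## References

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.

Anonymous. Statistical rank transport for efficient conformal recalibration after model updates. Submitted to ICLR 2027, 2026.

A. Björklund and A. Lingas. Fast Boolean matrix multiplication for highly clustered data. *WADS*, 2001.

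N. Brawand, N. Leclerc, A. Ngo, M. Peterson, S. Vishwanath, L. Alhussein, and B. Wellner. Active multiple-prediction-powered inference. arXiv:2605.08429, 2026.

B. Chazelle, R. Rubinfeld, and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM Journal on Computing*, 2005.

C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.

M. Croci, K. E. Willcox, and S. J. Wright. Multi-output multilevel best linear unbiased estimators via semidefinite programming. arXiv:2301.07831, 2023.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

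M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 1945.

S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

S. Heinrich. Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471, 2023.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

H. Mania, J. Miller, L. Schmidt, M. Hardt, and B. Recht. Model similarity mitigates test set overuse. *NeurIPS*, 2019.

D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

D. Schaden and E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification*, 2020.

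I. F. Shihab, S. Akter, and A. Sharma. Continual calibration: Coverage can collapse before accuracy in lifelong LLM fine-tuning. arXiv:2604.23987, 2026.

V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2nd edition, 2022.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 2024.

D. P. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. *FOCS*, 2021.

Z. Yu, Y. Gu, V. Partovi Nia, and M. Asgharian. Conformal prediction under partial verification. arXiv:2610.10829, 2026.

T. Zrnic and E. J. Candès. Active statistical inference. *ICML*, 2024.

## A Proofs for spanning-tree recalibration

*Proof of Proposition 1.* We use induction on $n$. If $k=0$, which includes $n=1$, the procedure returns $x$ after two reads. Suppose $k\ge1$ and condition on $a$. Then $\rho\ge1/n$, and Step 2 is reached with probability $\rho$.

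Imagine that the attempts in Step 2 continue until success, so that $G$ is geometric with mean $1/\rho$. The weight $w$ equals $G$ when $G\le G_0$ and equals $\mathbb E[G\mid G>G_0]$ otherwise. Hence
$$\mathbb Ew=1/\rho,\qquad \mathbb Ew^2\le\mathbb EG^2\le2/\rho^2.$$
When $G\le G_0$, the pieces are nonempty, have length at most $n/(4G)+1\le n/(2G)$, and contain at most $k$ switches in total. The induction hypothesis gives
$$\mathbb E[y\mid G]=x,\qquad \mathbb E\big[\|y-x\|_2^2\mid G\big]\le 2nk/G.$$
Both statements hold trivially when $G>G_0$, where $y=x$.

The mean of the output is therefore $a\mathbf 1+\rho\,\mathbb E[w]\,(x-a\mathbf 1)=x$. Since $\|x-a\mathbf 1\|_2^2=\rho n$,
$$\mathbb E\|\widehat x-x\|_2^2\le\mathbb E\|\widehat x-a\mathbf 1\|_2^2\le\rho\big(\rho n\,\mathbb Ew^2+2nk\,\mathbb EG\big)\le2n+2nk\le4nk.$$

Given $G\le G_0$, the expected number of reads after Step 1 is at most $G+8G+18k$. Given $G>G_0$, it is at most $G_0+n\le5G$. Given $a$, the expected total is thus at most $2+\rho(9/\rho+18k)$. If $\bar x$ is the fraction of ones, the average of $\rho$ over $a$ is $2\bar x(1-\bar x)\le1/2$. The expected number of reads is at most $11+9k\le2+18k$.

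Finally, after Step 3 we have $\|y\|_\infty\le n/G$, so $\|\widehat x\|_\infty\le G\|y\|_\infty+G-1\le2n$. After Step 4 every output entry is $a$, $w$, or $1-w$, and $1\le w\le n/4+n$. □

**Lemma 6** (Means along a known order)**.** *Let $X_0,\dots,X_T$ be binary functions of an example, with $X_0$ free, and let $r,\beta\in(0,1)$. Suppose we are given*
$$H\ge Tr+\sum_{t=1}^T\mathbb P(X_t\ne X_{t-1}).$$
*Using $O(\Lambda_\beta/r^2)$ examples, we can with probability at least $1-\beta/2$ estimate every $\mu_t=\mathbb E(X_t-X_0)$ within $r$ using $O(H\Lambda_\beta/r^2)$ forwards.*

*Proof.* We may replace $H$ by $\min\{H,2T\}$. Write $\Lambda=\Lambda_\beta$ and set
$$\sigma=\min\{H,1\},\quad B=\max\{H,1\},\quad b=\Big\lceil \frac TB\Big\rceil,\quad N=\Big\lceil\frac{108\,\sigma\Lambda}{r^2}\Big\rceil,\quad\gamma=\frac{r^2}{36\sigma^2}.$$
Then $\sigma B=H$, $\sigma\ge r$, and $b\le3T/B\le3\sigma/r$.

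In round $i=1,\dots,N$, take an unused example and form the probability vector
$$\lambda_t\propto\exp\Big(\gamma\sum_{i'<i}Y_{i't}^2\Big),\qquad 1\le t\le T.$$
Consider the string made of $\lceil T\lambda_t\rceil$ copies of $|X_t-X_0|$ for $t=1,\dots,T$ in order. Its length is at most $2T$, and its expected number of switches is at most $H$. Cut it into at most $2T/b+1\le3B$ blocks of length at most $b$, and apply $\mathrm{Read}$ to each. Let $Y_{it}$ be $1-2X_0$ times the average output over the copies of model $t$. No score is computed twice.

Condition on earlier rounds. Proposition 1 gives $\mathbb EY_{it}=\mu_t$ and $|Y_{it}|\le2b\le6\sigma/r$. The number $c_i$ of forwards satisfies $c_i\le T$ and $\mathbb Ec_i\le6B+18H\le24B$. The squared error of an average is at most the average squared error, and $\lambda_t/\lceil T\lambda_t\rceil\le1/T$. Therefore
$$\sum_t\lambda_t\,\mathbb EY_{it}^2\le\max_t\mathbb P(X_t\ne X_0)+\frac{4bH}{T}\le13\sigma.\tag{7}$$

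Let $\Phi_i=\sum_t\exp(\gamma\sum_{i'\le i}Y_{i't}^2)$. We have $\gamma Y_{it}^2\le1$, and $e^u\le1+2u$ on $[0,1]$. Equation (7) thus gives $\mathbb E[\Phi_i\mid\text{past}]\le(1+26\gamma\sigma)\Phi_{i-1}$. By Markov's inequality, outside an event of probability $Te^{-\Lambda}$,
$$\sum_{i\le N}Y_{it}^2\le26\sigma N+\Lambda/\gamma\le27\sigma N\qquad\text{for all }t.$$

Next we use a betting supermartingale, as in Waudby-Smith & Ramdas (2024). Let $\theta=r/(54\sigma)$, so $|\theta Y_{it}|\le1/9$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, each process
$$\exp\Big(\pm\theta\sum_{i'\le i}(Y_{i't}-\mu_t)-\theta^2\sum_{i'\le i}Y_{i't}^2\Big)$$
is a supermartingale. Outside a further event of probability $2Te^{-\Lambda}$,
$$\Big|\sum_{i\le N}(Y_{it}-\mu_t)\Big|\le27\theta\sigma N+\Lambda/\theta\le rN\qquad\text{for all }t.$$
The sample averages are therefore accurate.

Lastly, $\mathbb E[e^{c_i/T}\mid\text{past}]\le e^{48B/T}$. Outside an event of probability $e^{-\Lambda}$, we have $\sum_ic_i\le48BN+T\Lambda=O(H\Lambda/r^2)$. The failure probabilities sum to at most $4Te^{-\Lambda}=\beta/2$. □

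*Proof of Proposition 2.* Attach one independent uniform $U\in(0,1)$ to each example and set $X_t=\mathbf 1\{f_t(Z)>U\}$. Then $\mathbb EX_t=\mathbb Ef_t(Z)$ and $\mathbb P(X_s\ne X_t)=d_f(s,t)$.

Evaluate all bits on $\lceil C\Lambda_\beta/r\rceil$ pilot examples, and let $\widehat d$ be their empirical disagreement pseudometric. By Bernstein's inequality and a union bound, with probability at least $1-\beta/4$ all pairs satisfy
$$\widehat d\le2d_f+r,\qquad d_f\le2\widehat d+r.$$
Order the models by a depth-first traversal, starting at $0$, of a minimum spanning tree for $\widehat d$. By the triangle inequality, this path has $\widehat d$-length $\widehat\ell\le2W(\widehat d)\le4W(d_f)+2Tr$. Its $d_f$-length is at most $2\widehat\ell+Tr$.

Apply Lemma 6 at accuracy $r/2$ with $H=2\widehat\ell+2Tr\le8W(d_f)+6Tr$. By Hoeffding's inequality, $O(\Lambda_\beta/r^2)$ free evaluations estimate $\mathbb EX_0$ within $r/2$ with probability at least $1-\beta/4$. Adding the two estimates proves the claim. □

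**Lemma 7** (Threshold correction)**.** *At stage $j$, suppose $|F_t(q_t)-\tau|\le r_j$ and $|\widehat p_t-F_t(q_t)|\le r_j/4$. The threshold $q'$ in Equation (3) satisfies $|F_t(q')-\tau|\le r_j/2$ except with probability $e^{-\Lambda_{\beta_j}}$.*

*Proof.* Choose $u_\pm$ with $F_t(u_\pm)=\tau\pm r_j/2$. If either level lies outside $(0,1)$, the corresponding side of the conclusion is automatic and we omit it. The interval between $q_t$ and $u_\pm$ has probability at most $3r_j/2$. By Bernstein's inequality, both intervals have empirical probability strictly within $r_j/4$ of the true one, except with the stated probability. The nondecreasing function in Equation (3) is then below $\tau$ at $u_-$ and above $\tau$ at $u_+$. Hence $u_-\le q'\le u_+$. □

*Proof of Theorem 3.* The invariant on entering stage $j$ is $|F_t(q_t)-\tau|\le r_j$ for all $0\le t\le T$. It holds at $j^*$ because $r_{j^*}\ge1$. Condition on earlier stages and assume the invariant.

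The events $\{S_t\le q_t\}$ and $E_t^c$ are nested, and their probabilities differ by at most $r_j+\varepsilon/2\le2r_j$. The indicators $X_t=\mathbf 1\{S_t\le q_t\}$ therefore satisfy
$$\mathbb P(X_s\ne X_t)\le d(s,t)+4r_j.\tag{8}$$
Their spanning-tree weight is at most $W+4Tr_j$. By Proposition 2 and Lemma 7, except with probability $\beta_j+(T+1)e^{-\Lambda_{\beta_j}}\le2\beta_j$, the stage establishes the invariant for $j-1$ and uses
$$O\big((W/r_j^2+T/r_j)(\Lambda_\delta+j)\big)$$
forwards. It uses $O((\Lambda_\delta+j)/r_j^2)$ examples. Since $r_j=2^{j-1}\varepsilon$, both bounds sum to a constant times their value at $j=1$. The total failure probability is at most $\sum_j2\beta_j\le\delta$. The invariant at $r_0=\varepsilon/2$ is Equation (2). □

## B Proof of the spanning-tree lower bound

A *bit instance* has scores $S_t=X_t+U$, where $X\in\{0,1\}^{T+1}$ and $U$ is an independent uniform on $(0,1)$. If every $X_t$ has mean $\alpha$, then $q_t^*=1$ and $d(s,t)=\mathbb P(X_s\ne X_t)$. Write $\ell=\log(1/\delta)$.

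Suppose a valid procedure has finite cost $Q$ on such an instance $P$. We truncate it: when it is about to exceed $Q$ forwards, it stops and returns $+\infty$ for all unreleased thresholds. It remains valid, and under $P$ it still satisfies Equation (2) with probability at least $1-\delta$. Let $M_t$ be its expected number of forwards of model $t$ under $P$, so that $\sum_tM_t\le Q$. Its *transcript* consists of its randomness, all reference scores, and its requests and their answers.

**Lemma 8** (Testing bound)**.** *Let $P'$ be a bit instance with $P'(X_t=1)\ge\alpha+2\varepsilon$. The laws of the transcript up to the release of $\widehat q_t$ satisfy $\mathrm{KL}(P\,\|\,P')\ge\ell/3$.*

*Proof.* Let $\mathcal E=\{\widehat q_t\le1+\varepsilon/\alpha\}$. Under $P$, Equation (2) implies $\mathcal E$, so $P(\mathcal E)\ge1-\delta$. Under $P'$, any such threshold has miscoverage at least $(\alpha+2\varepsilon)(1-\varepsilon/\alpha)>\alpha$, so validity gives $P'(\mathcal E)\le\delta$. By data processing, the divergence is at least $(1-2\delta)\log((1-\delta)/\delta)$. This is at least $\ell/3$ for $\delta\le1/4$. □

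We bound divergences from above by the chain rule, as in bandit lower bounds (Kaufmann et al., 2016). Suppose each example is generated from independent latent variables, and each forward discloses a prescribed set of them that determines its answer. Then the transcript divergence is at most a sum over latent variables. Each term is the divergence of that variable times the expected number of examples, under $P$, on which it is disclosed. We also use the $\chi^2$ bound
$$\mathrm{KL}\big(\mathrm{Ber}(\alpha)\,\|\,\mathrm{Ber}(\alpha+g)\big)\le\frac{g^2}{(\alpha+g)(1-\alpha-g)}\le\frac{4g^2}{\alpha},\qquad-\frac\alpha2\le g\le\frac14.\tag{9}$$

*Proof of Theorem 4.* **The instance.** For $u\in[0,1)$, join $s$ and $t$ when $D(s,t)\le u$. A *cluster* is a connected component, for some $u$, that does not contain $0$. Any two clusters are nested or disjoint. Let $y_A$ be half the length of the set of $u$ for which the cluster $A$ is a component. Then
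$$\sum_Ay_A=\frac{W(D)}2,\qquad\sum_{A\ni t}y_A\le\frac12,\qquad\sum_{A:\,|A\cap\{s,t\}|=1}y_A\le D(s,t).\tag{10}$$
The identity holds because the number of components, minus one, is the number of minimum-spanning-tree edges longer than $u$ (compare Chazelle et al., 2005). The first inequality holds because $t$ lies in one component at each $u$. For the second, at most two components separate $s$ from $t$ when $u<D(s,t)$, and none does otherwise.

Draw $X_0\sim\mathrm{Ber}(\alpha)$. Independently for each cluster, let $\xi_A$ be blank with probability $1-y_A$ and a $\mathrm{Ber}(\alpha)$ bit otherwise. Set $X_t=\xi_A$ for the smallest nonblank cluster $A\ni t$, and set $X_t=X_0$ if there is none. Every $X_t$ has mean $\alpha$. Two bits can differ only if a nonblank cluster separates them, so $d\le D$. Call this bit instance $P$. A forward of model $t$ discloses $\xi_A$ for all $A\ni t$.

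**Every model must be checked.** Add a latent coin that overwrites $X_t$ with $1$ and is disclosed by forwards of model $t$. It never fires under $P$, and it fires with probability $4\varepsilon$ under $P'$. The mean of $X_t$ rises by $4\varepsilon(1-\alpha)\ge2\varepsilon$. Each disclosure contributes $-\log(1-4\varepsilon)\le5\varepsilon$. Lemma 8 gives
$$M_t\ge\frac{\ell}{15\varepsilon}\qquad\text{for every }t\ge1.\tag{11}$$
Summing over $t$ proves the second term of Equation (5).

**All scales contribute.** Assume $W(D)>0$. Define
$$M(A)=\sum_{s\in A}M_s,\qquad R_t=\sum_{A\ni t}\frac{y_A}{M(A)}.$$
Exchanging sums gives $\sum_tM_tR_t=\sum_Ay_A=W(D)/2$. Hence some $t$ has $R:=R_t\ge W(D)/(2Q)$. It suffices to show that $R\le192\,\varepsilon^2/(\alpha\ell)$.

For $A\ni t$, set $g_A=4\varepsilon/(R\,M(A))$. If some $g_A>1/4$, then Equation (11) gives $R<16\varepsilon/M(A)\le240\,\varepsilon^2/\ell$, which is enough because $\alpha\le1/2$.

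Otherwise, let $P'$ draw the bit of each nonblank $A\ni t$ from $\mathrm{Ber}(\alpha+g_A)$. By Equation (10), such an $A$ is the smallest nonblank cluster containing $t$ with probability at least $y_A/2$. The mean of $X_t$ therefore rises by at least $\frac12\sum_{A\ni t}y_Ag_A=2\varepsilon$. In expectation, $\xi_A$ is disclosed on at most $M(A)$ examples. Lemma 8 and Equation (9) give
$$\frac\ell3\le\sum_{A\ni t}M(A)\,y_A\,\frac{4g_A^2}{\alpha}=\frac{64\,\varepsilon^2}{\alpha R},$$
as required.

**Realizable metrics.** Suppose $D$ is the churn metric of an instance, and let $X^*$ be an independent copy of its vector of miss indicators. In the construction above, set $X_0=X_0^*$ and use $X_t^*$ as the value of $X_t$ when all clusters containing $t$ are blank. A union bound gives $d\le2D$. All clusters containing $s$ or $t$ are blank with probability at least $1/4$, so $d\ge D/4$. Disclose $X^*$ for free. Its law is the same under every alternative, so the argument is unchanged. □

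## C Proofs for checkpoint streams

The batch case of Theorem 5 follows from Theorem 3, since $W\le T\eta$ and $\varepsilon\le\eta$, and from Theorem 4 with $D(s,t)=\min\{1,\eta|s-t|\}$. We now treat $p=1$ and $p=2$.

### C.1 Upper bounds

**Lemma 9** (Online means)**.** *Let $X_0,\dots,X_T$ be binary functions of an example, with $X_0$ free. Let $r,\beta\in(0,1)$, $\zeta\ge r$, and $L=\max\{1,\log(1/\zeta)\}$. There are an online procedure ($p=1$) and a discarding procedure ($p=2$) that, under every law, estimate all $\mathbb EX_t$ within $r$ on an event of probability at least $1-\beta$. If $\mathbb P(X_t\ne X_{t-1})\le\zeta$ for all $t$, they use $O(T\zeta L^p\Lambda_\beta/r^2)$ forwards on that event.*

*Proof.* Write $\Lambda=\Lambda_\beta$. If $\zeta\ge e^{-4}$, estimate each mean directly from $\lceil C\Lambda/r^2\rceil$ examples. Otherwise, assume for now that every step has disagreement at most $4\zeta$. We use the following consequence of Bernstein's inequality. If independent centered summands have total variance $O(r^2/(C\Lambda))$ and are each bounded by $O(r/(C\Lambda))$, then for large $C$ their sum is at most $r/2$ in absolute value, except with probability $e^{-2\Lambda}$.

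**Discarding procedure.** This construction works for any $\zeta\le1/2$. Choose $2^J\in[1/\zeta,2/\zeta)$ and $m=\lceil C\zeta J\Lambda/r^2\rceil$. At multiples of $2^J$, estimate the mean directly. For any other $t$, let $2^j$ be the largest power of two dividing $t$. Estimate $\mathbb E(X_t-X_{t-2^j})$ from a separate sample of $2^jm$ examples, scoring it with each of the two checkpoints when that checkpoint is current. This estimate has variance at most $4\zeta/m$.

Each $\mathbb EX_t$ telescopes into one directly estimated mean and at most $J$ such differences. The Bernstein bound applies, using $r\le\zeta$, and gives accuracy $r/2$. The number of forwards is at most
$$2TJm+T\zeta\lceil C\Lambda/r^2\rceil=O(T\zeta J^2\Lambda/r^2).$$

**Online procedure.** Choose $b=2^J\in[1/(\zeta L),2/(\zeta L))$, so that $1\le J\le2L$. Apply the discarding procedure to the checkpoints at multiples of $b$, with parameter $b\zeta\in[1/L,2/L)$. This takes $O(T\zeta\log^2(2L)\Lambda/r^2)=O(T\zeta L\Lambda/r^2)$ forwards. It remains to estimate differences within each block of $b$ checkpoints.

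Renumber one block as $0,\dots,b-1$; its first checkpoint is in general not free. Put $V_s=X_s-X_0$ in the block and $V_s=0$ for $s<0$. Define $\psi(s,u)=V_s\mathbf 1\{V_u=0\}$. On a given example all nonzero values of $V$ are equal, so
$$V_s-V_u=\psi(s,u)-\psi(u,s),\qquad\mathbb E\psi(s,u)^2\le4\zeta|s-u|.\tag{12}$$

For a dyadic interval of integers $I$, let $I^-$ be the dyadic interval of length $2|I|$ immediately to the left of the dyadic parent of $I$. Call $I$ and $I^-$ *linked*. Each interval $I$ is linked to at most three others, and its points are within $4|I|$ of theirs. Let $\Psi(I,I')$ be the average of $\mathbb E\psi(s,u)$ over $s\in I$ and $u\in I'$. It vanishes when $I$ consists of negative integers.

Given $t$ in the block, set $I_0=\{t\}$ and $I_{j+1}=I_j^-$. These intervals are disjoint and lie in $(-\infty,t]$, and $I_J$ is negative. Equation (12) gives
$$\mathbb EV_t=\sum_{j<J}\big(\Psi(I_j,I_{j+1})-\Psi(I_{j+1},I_j)\big).\tag{13}$$

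When checkpoint $s$ arrives, take $m=\lceil C\zeta L\Lambda/r^2\rceil$ unused examples and compute $V_s$ on each. For each example, each dyadic $I\ni s$ of length less than $b$, and each $I'$ linked to $I$, draw a uniform $u\in I'$. Record $\psi(s,u)$ as soon as checkpoint $u$ is available. These records need no further forwards when $V_s=0$. Estimate $\Psi(I,I')$ by the average of its $m|I|$ records.

All records needed for Equation (13) are available at time $t$, and the resulting estimate is unbiased. Because the $I_j$ are disjoint, an example taken at a time in $I_j$ enters at most two terms, each with coefficient $\pm1/(m|I_j|)$. By Equation (12), the examples of $I_j$ together contribute variance at most $64\zeta/m$. The total variance is at most $64\zeta J/m$, and each example's centered contribution is at most $4/m$. The Bernstein bound gives accuracy $r/2$.

An example takes at most $2+3J$ forwards, and at most $2+3J\cdot4\zeta b\le50$ in expectation. By Bernstein's inequality the total is $O(Tm+J\Lambda)=O(T\zeta L\Lambda/r^2)$, except with probability $e^{-2\Lambda}$.

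**Removing the assumption.** Score a separate sample of $\lceil C\Lambda/\zeta\rceil$ examples with every checkpoint. Flag a step if its empirical disagreement exceeds $2\zeta$, and estimate all means directly from the first flagged step onward. With probability at least $1-\beta/2$, every step with disagreement above $4\zeta$ is flagged and no step with disagreement at most $\zeta$ is flagged. Before the first step with disagreement above $4\zeta$, the estimates involve no later checkpoint, so the accuracy analysis applies to them. The check takes $O(T\Lambda/\zeta)=O(T\zeta\Lambda/r^2)$ forwards. The remaining failure probabilities sum to at most $8Te^{-2\Lambda}\le\beta/2$. □

*Proof of the upper bounds in Theorem 5.* Run the refinement of Section 3.3 with Lemma 9 in place of Proposition 2, taking $\zeta=\eta+4r_j$ at stage $j$. Each arriving checkpoint passes through all stages in turn. Every stage has its own examples, and the thresholds it receives depend only on examples of earlier stages. The conditioning in the proof of Theorem 3 therefore still applies. It gives Equation (2) with probability at least $1-\delta$ on every instance.

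If all steps have churn at most $\eta$, Equation (8) verifies the cost hypothesis of Lemma 9. The total number of forwards is
$$O\Big(T\log^p(1/\eta)\sum_{j\ge1}\big(\eta/r_j^2+1/r_j\big)(\Lambda_\delta+j)\Big).$$
Since $\varepsilon\le\eta$ and $\delta\le1/T$, this has the order in Equation (6). □

### C.2 Lower bounds

*Proof of the lower bounds in Theorem 5.* Let $K=1/\eta$ and $L=\log K\ge1$. Draw $X_0\sim\mathrm{Ber}(\alpha)$. Independently for each $s\ge1$, let $\xi_s$ be blank with probability $1-\eta$ and a $\mathrm{Ber}(\alpha)$ bit otherwise. Set $X_s=X_{s-1}$ if $\xi_s$ is blank and $X_s=\xi_s$ otherwise. This bit instance $P$ has step churn at most $\eta$. Truncate the procedure and define $Q$, $M_s$, and $\ell$ as in Appendix B.

For each integer $t\in[K,T]$, of which there are at least $T/2$, define
$$\phi(u)=\max\Big\{0,\log\frac K{|u|+1}\Big\},\qquad h_t(s)=\frac{2\varepsilon}L\phi(s-t),$$
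$$g_t(s)=h_t(s-1)+K\big(h_t(s)-h_t(s-1)\big).$$
We have $|g_t(s)|\le4\varepsilon K\le\alpha/4$. Let $P_t$ draw each nonblank $\xi_s$ from $\mathrm{Ber}(\alpha+g_t(s))$. Since $h_t(0)=0$, induction gives $P_t(X_s=1)=\alpha+h_t(s)$. In particular $P_t(X_t=1)=\alpha+2\varepsilon$. By Lemma 8, the transcript divergences satisfy
$$\sum_t\mathrm{KL}(P\,\|\,P_t)\ge T\ell/6.\tag{14}$$

**Online procedures.** Let a forward of checkpoint $s$ disclose $\xi_1,\dots,\xi_s$. Before $\widehat q_t$ is released, no $\xi_s$ with $s>t$ is disclosed, and $\xi_{t-u}$ is disclosed on at most $M_{t-u}+\dots+M_t$ examples in expectation. For $u\ge0$,
$$0\le g_t(t-u)\le\frac{4\varepsilon K}{L(u+1)},$$
and $g_t(t-u)=0$ when $u+1\ge K$. Equation (9) gives
$$\mathrm{KL}(P\,\|\,P_t)\le\frac{64\,\varepsilon^2K}{\alpha L^2}\sum_{0\le u<K-1}\frac{M_{t-u}+\dots+M_t}{(u+1)^2}.$$
Summed over $t$, the numerator is at most $(u+1)Q$. The remaining harmonic sum is at most $1+L\le2L$. Equation (14) now gives $T\ell/6\le128\,Q\varepsilon^2/(\alpha\eta L)$, which is the bound for $p=1$.

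**Ordered procedures.** Here we disclose only the requested scores. Consider a forward of checkpoint $s+v$ on an example last scored at checkpoint $s$, where $v\ge1$ and possibly $s=0$. Put $\kappa=(1-\eta)^v$. By the Markov property, given the transcript so far, the new bit copies $X_s$ with probability $\kappa$. Otherwise it is $\mathrm{Ber}(\alpha)$ under $P$ and $\mathrm{Ber}(\alpha+\bar g)$ under $P_t$. Here $\bar g$ is a weighted average of values of $g_t$, and $(1-\kappa)\bar g=h_t(s+v)-\kappa h_t(s)$. By convexity and Equation (9), the conditional divergence of this forward is at most
$$\frac4\alpha\cdot\frac{\big(h_t(s+v)-\kappa h_t(s)\big)^2}{1-\kappa}\le\frac8\alpha\left(\frac{\big(h_t(s+v)-h_t(s)\big)^2}{1-\kappa}+h_t(s)^2\right).\tag{15}$$

We sum this bound over all integers $t$. First,
$$\sum_u\phi(u)^2\le2\int_0^K\log^2(K/x)\,dx=4K.$$
Next, $|\phi(u+v)-\phi(u)|\le\log(1+v/i)$ with $i=1+\min\{|u|,|u+v|\}$, and each $i$ arises from at most four values of $u$. Since $\int_0^\infty\log^2(1+1/x)\,dx=\pi^2/3<4$, these squared differences sum to at most $16v$. By the previous display they also sum to at most $16K$. Finally, $1-\kappa\ge\min\{v,K\}/(2K)$.

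The sum of Equation (15) over $t$ is therefore at most
$$\frac8\alpha\cdot\frac{4\varepsilon^2}{L^2}\,(32K+4K)=\frac{1152\,\varepsilon^2}{\alpha\eta L^2},$$
whatever the values of $s$ and $v$. The chain rule and Equation (14) give $T\ell/6\le1152\,Q\varepsilon^2/(\alpha\eta L^2)$. This is the bound for $p=2$. It applies to discarding procedures because they are ordered. □
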